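# Deriving a Threshold between Equity and Utilitarianism: The Boundary of Arrow's Theorem on Homogeneous Utility Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

Hooker and Williams proposed a social welfare function that is Rawlsian while utilities differ by at most Δ and becomes utilitarian beyond that point. They asked whether Δ can be justified on principle. We show that such a threshold arises from axioms that do not mention it.

We study orderings of utility vectors that are invariant under a group of rescalings of individual utilities. The group is assumed to treat persons symmetrically and to be homogeneous, meaning that it can carry any utility level to any other. Up to a common change of scale, exactly three such groups are maximal among those compatible with anonymity and the weak Pareto principle. Given inequality aversion, each determines one welfare function up to tie-breaking. Two of these functions are utilitarianism and maximin. The third is maximin when utilities differ by at most Δ and is always within Δ of average utility.

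For three or more persons we also determine exactly which symmetric homogeneous groups escape Arrow's dictatorship theorem. The threshold function has a sharp mixed integer formulation. For two persons, the Hooker–Williams function is, after normalisation, the largest function below it that satisfies the Pigou–Dalton principle.

## 1 Introduction

A policy maker who gives priority to the worst off must decide how far that priority extends. Hooker and Williams (2012), following Williams and Cookson (2000), settle the matter with a threshold Δ. Their objective is maximin when utilities lie within Δ of one another and increasingly utilitarian when they do not. They close by naming a principled justification of Δ as an essential research goal. Why should the compromise take the form of a threshold at all, and what determines the threshold?

The two extreme positions have well-known justifications in terms of the information they use. If only utility differences are compared across persons, one is led to utilitarianism. If only utility levels are compared, one is led to maximin or another rank rule. If neither is compared, Arrow's theorem leaves only dictatorship. These results treat particular informational assumptions, each described by a group of rescalings that must not affect social choices.

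We consider all such groups at once, subject to two conditions: the group treats persons symmetrically, and it can carry any utility level to any other. We ask which of them permit an anonymous Paretian ordering while using as little information as possible. There are exactly three. Two are the classical ones, and the third has a threshold. Under inequality aversion the corresponding welfare functions form one family,

$$
W_\Delta(u)=\max\Big\{t \;\Big|\; \sum_{i=1}^n\Big\lfloor \frac{u_i-t}{\Delta}\Big\rfloor\ge 0\Big\},\qquad 0<\Delta<\infty, \tag{1}
$$

together with its limits $W_0$ (average utility) and $W_\infty$ (minimum utility).

Section 2 gives the definitions, and Section 3 describes (1) for two persons. Section 4 proves the classification. It also shows that, in this setting, every anonymous Paretian ordering that dispenses with both cardinal utility and full comparability of levels is a rank rule below a threshold and approximately utilitarian overall. Section 5 replaces anonymity by the absence of a dictator, for three or more persons. Section 6 gives a sharp mixed integer/linear programming (MILP) model and applies it to health care budgeting. Three lemmas on groups of rescalings are proved in the Appendix.

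The informational approach is due to Sen (1970), who showed that the theorem of Arrow (1951) survives cardinal measurement without comparability. The classical cases were characterised by Hammond (1976), d'Aspremont and Gevers (1977), Gevers (1979) and Roberts (1980a,b), and are surveyed by d'Aspremont and Gevers (2002). Other specific assumptions are studied by Khmelnitskaya and Weymark (2000), List (2001) and Pivato (2010). We know of no earlier classification over all symmetric homogeneous groups, and no earlier characterisation of (1). Scales based on a just noticeable difference go back to Edgeworth (1881) and Luce (1956). Ng (1975) and Argenziano and Gilboa (2019) assume such a threshold and derive utilitarianism from it, whereas here the threshold is a conclusion.

Our mathematical tools come from measurement theory and from group actions on the line. We use Hölder's theorem and the theorem of Narens (1981) and Alper (1987). The latter covers homogeneous scales whose rescalings are determined by finitely many values, which excludes threshold scales. The division of actions into translation, periodic and contracting types is known in several forms (McCleary, 1972; Malyutin, 2008; Deroin et al., 2014), and Lemma 4 adapts the standard construction of a commuting map. Related results for the circle appear in Ghys (2001) and Giblin and Markovic (2006).

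## 2 Problem and Basic Approach

There are $n\ge2$ persons. A *profile* is a utility vector $u\in\mathbb R^n$. We write $\bar u$ for its average, $u_{(r)}$ for its $r$th smallest entry, and $u_{\min}=u_{(1)}$. Its *spread* is $u_{(n)}-u_{(1)}$. The vector of ones is $\mathbf 1$, and $u\gg v$ means $u_i>v_i$ for all $i$.

Society ranks profiles by a complete and transitive *ordering* $\succeq$. No continuity is assumed. The ordering is

- *Paretian* if $u\gg v$ implies $u\succ v$;
- *strongly Paretian* if $u\ge v$ and $u\ne v$ imply $u\succ v$;
- *anonymous* if every profile is indifferent to its permutations;
- *inequality averse* if $\bar u\mathbf 1\succeq u$ for all $u$.

Person $d$ is a *dictator* if $u_d>v_d$ implies $u\succ v$.

A Paretian ordering has an equally distributed equivalent

$$E(u)=\sup\{t\mid u\succeq t\mathbf 1\},$$

which lies between $u_{(1)}$ and $u_{(n)}$. We have $u\succ t\mathbf 1$ for $t<E(u)$ and $t\mathbf 1\succ u$ for $t>E(u)$. Thus $E(u)>E(v)$ implies $u\succ v$, so that $E$ determines the ordering up to tie-breaking.

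A *rescaling* is an increasing bijection of $\mathbb R$. A *basis* is a group $\Gamma$ of $n$-tuples $\phi=(\phi_1,\dots,\phi_n)$ of rescalings that is closed under permuting the components. We put $\phi u=(\phi_1(u_1),\dots,\phi_n(u_n))$. An ordering is *$\Gamma$-invariant* if

$$u\succeq v\iff \phi u\succeq\phi v,\qquad\text{all }\phi\in\Gamma.$$

The larger the basis, the less information the ordering may use. Closure under permutations is no restriction for anonymous orderings, because their full invariance groups have this property.

The components of members of $\Gamma$ form a group $G$. The basis is *homogeneous* if $G$ is transitive, that is, if for all $x,y$ some $g\in G$ has $g(x)=y$. A *change of scale* applies one rescaling $h$ to everyone's utility and replaces each $\phi_i$ by $h\phi_ih^{-1}$. We call $\Gamma$ and $G$ *cardinal* if some change of scale makes every member of $G$ affine. Positive utilities on ratio scales are included by taking logarithms.

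For $0<\Delta<\infty$, let $G_\Delta$ be the group of rescalings with $g(x+\Delta)=g(x)+\Delta$. These are the rescalings that preserve the statement "$x$ exceeds $y$ by at least Δ." We will need three kinds of homogeneous basis:

$$
\begin{aligned}
\Gamma_0&:\quad \phi_i(x)=ax+b_i, && a>0;\\
\Gamma_\Delta&:\quad \phi_i(x)=g(x)+k_i\Delta, && g\in G_\Delta,\ k\in\mathbb Z^n,\ \textstyle\sum_ik_i=0;\\
\Gamma_\infty&:\quad \phi_i(x)=g(x), && g\text{ any rescaling}.
\end{aligned}
$$

The first is known as cardinal unit comparability and the last as ordinal level comparability. Under $\Gamma_\Delta$, utility is ordinal within a threshold, whole thresholds can be counted, and a whole threshold counts the same whoever holds it.

The rescalings that commute with all of $G_\Delta$ are the translations by multiples of Δ. Indeed, such a rescaling commutes with all translations and so is a translation. It must also preserve the fixed set $\Delta\mathbb Z$ of the map $x+\varepsilon\sin^2(\pi x/\Delta)$, which lies in $G_\Delta$ for small $\varepsilon>0$. This map also shows that $G_\Delta$ is not cardinal.

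## 3 Two-person Problem

The function (1) has a simple description. Imagine transferring utility from rich to poor in whole units of Δ until the spread is at most Δ. Then $W_\Delta(u)$ is the utility of the worst off after these hypothetical transfers. For two persons,

$$W_\Delta(u)=\bar u-\tfrac12\min_{j\in\mathbb Z}|u_1-u_2-2j\Delta|.$$

Each contour is a staircase. It has the Rawlsian L shape near the diagonal and follows a utilitarian line in the large.

For example, let $\Delta=5$. The profile $(3,4)$ has value 3 and is preferred to $(2,6)$, which has value 2. But $(2,14)$ reduces to $(7,9)$ and has value 7. Priority for the worse-off person is abandoned when it costs the other too much.

The staircase violates the Pigou–Dalton principle, since $(2,12)$ has value 7 while $(4,10)$ has value 5. That principle compares fractions of Δ across persons, which $\Gamma_\Delta$ does not allow. If we lower $W_\Delta$ just enough to satisfy it, we obtain $\max\{u_{\min},\bar u-\Delta/2\}$, as Theorem 4 will show. Doubling and adding Δ gives

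$$\max\{2u_{\min}+\Delta,\;u_1+u_2\},$$

which is exactly the two-person function of Hooker and Williams.

## 4 Many-person Problem

### 4.1 The Threshold Rule

For $0<\Delta<\infty$ and $r=1,\dots,n$, define

$$W_{\Delta,r}(u)=\max\Big\{t\;\Big|\;\sum_i\lfloor (u_i-t)/\Delta\rfloor\ge1-r\Big\},$$

so that $W_\Delta=W_{\Delta,1}$. The maximum exists because the sum is nonincreasing and left continuous in $t$. A *Δ-transfer* moves Δ units of utility from one person to another.

**Lemma 1** *(a) Δ-transfers reduce any $u$ to a profile $\hat u$ of spread at most Δ, and $W_{\Delta,r}(u)=\hat u_{(r)}$.*

*(b) $W_\Delta(u)=u_{\min}$ when the spread is at most Δ, and in general*

$$\max\Big\{u_{\min},\ \bar u-\frac{n-1}{n}\Delta\Big\}\le W_\Delta(u)\le\bar u. \tag{2}$$

*(c) Comparing $(W_{\Delta,1}(u),\dots,W_{\Delta,n}(u))$ lexicographically gives an anonymous, strongly Paretian, inequality averse, $\Gamma_\Delta$-invariant ordering. It is lexicographic maximin on profiles of spread at most Δ.*

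*Proof.* While the spread exceeds Δ, make a Δ-transfer from the richest to the poorest. This strictly reduces $\sum_iu_i^2$ within the discrete set $u+\Delta\mathbb Z^n$, so the process stops. Transfers do not change $W_{\Delta,r}$.

If the spread is less than Δ and $u_{(1)}\le t\le u_{(n)}$, the defining sum is minus the number of entries below $t$. For larger $t$ it is at most $-n$. Hence $W_{\Delta,r}(u)=u_{(r)}$. The function $W_{\Delta,r}$ is nondecreasing and increases by $c$ when $c\mathbf 1$ is added. It is therefore continuous, and the equality extends to spread Δ. This proves (a). Part (b) follows because $\hat u$ has average $\bar u$ and $\hat u_{\min}\ge u_{\min}$.

For $g\in G_\Delta$ and integer $j$, we have $x\ge t+j\Delta$ if and only if $g(x)\ge g(t)+j\Delta$. Thus

$$\lfloor (g(x)-g(t))/\Delta\rfloor=\lfloor (x-t)/\Delta\rfloor. \tag{3}$$

So $W_{\Delta,r}(\phi u)=g(W_{\Delta,r}(u))$ for $\phi=(g+k_i\Delta)_i\in\Gamma_\Delta$, which gives invariance. The strong Pareto property holds because the $W_{\Delta,r}$ are nondecreasing and sum to $\sum_iu_i$. The rest of (c) follows from (a). ∎

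Part (c) combines lexicographic maximin with utilitarianism in a single ordering. Hooker and Williams suggested such a combination, and Chen and Hooker (2020) developed a different one based on a sequence of optimisation problems.

### 4.2 The Classification

**Theorem 1** *Let $n\ge2$ and let $\Gamma$ be a homogeneous basis. The following are equivalent.*

*(a) Some anonymous Paretian ordering is $\Gamma$-invariant.*

*(b) Some anonymous strongly Paretian ordering is $\Gamma$-invariant.*

*(c) After a change of scale, $\Gamma\subseteq\Gamma_\Delta$ for some $\Delta\in[0,\infty]$.*

*No change of scale is needed in (c) if $G$ contains all translations. Each $\Gamma_\Delta$ is maximal among bases satisfying (a).*

A change of unit converts any finite positive Δ into any other. There are therefore three maximal bases up to a change of scale.

**Theorem 2** *Let $\Delta\in[0,\infty]$. Every anonymous, Paretian, inequality averse, $\Gamma_\Delta$-invariant ordering has $E=W_\Delta$.*

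The cases $\Delta=0$ and $\Delta=\infty$ of Theorem 2 are classical. The next result shows that threshold behaviour is not confined to maximal bases.

**Theorem 3** *Let $\Gamma$ be a homogeneous basis that is not cardinal. There are a change of scale and a $\Delta\in(0,\infty]$, depending only on $\Gamma$, such that every anonymous Paretian $\Gamma$-invariant ordering has the following properties.*

*(a) For some $r$, $E(u)=u_{(r)}$ whenever the spread of $u$ is at most Δ. If the ordering is inequality averse, then $r=1$.*

*(b) If $\Delta<\infty$, there is a set $U\subseteq\mathbb Z^n$ with $E(u)=\max\{t\mid u\ge t\mathbf 1+\Delta k\text{ for some }k\in U\}$.*

*(c) If $\Gamma\not\subseteq\Gamma_\infty$, then $\Delta<\infty$, and $|E(u)-\bar u|\le\frac{n-1}{n}m\Delta$ for all $u$, where the positive integer $m$ depends only on $\Gamma$.*

The proof identifies the threshold. On the original scale, the map $x\mapsto x+\Delta$ is the least rescaling $\sigma$ with $\sigma(x)>x$ that commutes with $G$. In other words, $\sigma(x)-x$ is the smallest improvement from level $x$ that the available information can recognise. It may vary with $x$, and it is constant when $G$ contains all translations.

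### 4.3 Groups of Rescalings

A group of rescalings *acts freely* if no member other than the identity has a fixed point. An interval is *$K$-compressible* if members of the group $K$ can map it into every nonempty open interval. If $K$ is normal in $G$, then $G$ maps $K$-compressible intervals to $K$-compressible intervals.

In the next three lemmas, $G$ is any transitive group of rescalings, and $C$ is the group of all rescalings that commute with every member of $G$. The proofs are in the Appendix.

**Lemma 2** *Suppose $K$ acts freely and $gKg^{-1}=K$ for all $g\in G$. Then $K$ is abelian. Either $K$ is a cyclic subgroup of $C$ (possibly trivial), or a change of scale makes $K$ a dense group of translations and every member of $G$ affine.*

**Lemma 3** *If a normal subgroup $K$ of $G$ does not act freely, then every point has a $K$-compressible neighbourhood. In particular, all $K$-orbits are dense.*

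**Lemma 4** *If $G$ is not cardinal, one of the following holds.*

*(a) $C$ is trivial. For all $t_0<t<M$, all $L\in\mathbb R$ and every nonempty open interval $J$, some $g\in G$ has $g(t_0)<L$ and $g([t,M])\subseteq J$.*

*(b) A change of scale makes $C$ the group of integer translations. On any such scale, every closed interval of length less than 1 is $G$-compressible.*

Now let $\Gamma$ be a homogeneous basis. Let $H$ be the group generated by the maps $\phi_i\phi_j^{-1}$ with $\phi\in\Gamma$. It records the possible discrepancies between two persons' scales, and it is trivial exactly when $\Gamma\subseteq\Gamma_\infty$.

**Lemma 5** *$H$ is normal in $G$. For each $a\in H$, the basis contains a member $(a,b,\mathrm{id},\dots,\mathrm{id})$ that maps every profile to an indifferent one under every anonymous $\Gamma$-invariant ordering. If $H$ is abelian, we can take $b=a^{-1}$.*

*Proof.* By symmetry, each member of $H$ is a product of maps $\phi_1\phi_2^{-1}$. For $\phi,\psi\in\Gamma$,

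$$\psi_1(\phi_1\phi_2^{-1})\psi_1^{-1}=\big[(\psi\phi)_1(\psi\phi)_2^{-1}\big]\big[\psi_2\psi_1^{-1}\big]\in H,$$

so $H$ is normal.

Let $\phi'$ be $\phi$ with its first two components exchanged, and let $s$ exchange the first two entries of a profile. Anonymity and invariance give $\phi'u=s\phi(su)\sim\phi(su)\sim\phi u$. Hence $\phi\phi'^{-1}$ maps every profile to an indifferent one. It equals $(a,a^{-1},\mathrm{id},\dots,\mathrm{id})$ with $a=\phi_1\phi_2^{-1}$. Taking products proves the lemma. ∎

The next lemma does not assume anonymity, and we will use it again in Section 5. Floors of vectors are taken entrywise.

**Lemma 6** *Suppose $\Gamma$ is homogeneous, $H$ acts freely, and $\succeq$ is Paretian and $\Gamma$-invariant.*

*(i) If $\Gamma$ is cardinal, then $\Gamma\subseteq\Gamma_0$ after a change of scale.*

*(ii) In case (a) of Lemma 4, $\Gamma\subseteq\Gamma_\infty$. Moreover, if $E(u)\ge t$ and $\{i\mid v_i\ge s\}\supseteq\{i\mid u_i\ge t\}$, then $E(v)\ge s$.*

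*(iii) In case (b) of Lemma 4, and on its scale, $H$ is generated by $x\mapsto x+m$ for an integer $m\ge0$. The set $U=\{k\in\mathbb Z^n\mid E(k)\ge0\}$ is closed upward, and*

$$E(u)\ge t\iff\lfloor u-t\mathbf 1\rfloor\in U. \tag{4}$$

*Let $\Lambda$ be the set of $k\in\mathbb Z^n$ such that $(g+k_1,\dots,g+k_n)\in\Gamma$ for some $g\in G_1$. Then $\Lambda$ is a group that contains $\mathbf 1$ and is closed under permutations, and*

$$E(k)\in\mathbb Z,\qquad E(u+k)=E(u)+E(k),\qquad\text{all }k\in\Lambda,\ u\in\mathbb R^n. \tag{5}$$

*Proof.* (i) An affine rescaling without a fixed point is a translation. So each $\phi_i\phi_j^{-1}$ is a translation, and the components of $\phi$ have equal slopes.

In the remaining cases Lemma 2 gives $H\subseteq C$. Let $D=\{g\mid(g,\dots,g)\in\Gamma\}$. By invariance, $E(gu)=g(E(u))$ for $g\in D$, where $g$ is applied to every entry.

(ii) Here $H$ is trivial, so $D=G$. Choose $t_0<t$ that is at least as large as every $u_i$ below $t$, and choose $M>\max\{t,u_{(n)}\}$. For $\varepsilon>0$, Lemma 4(a) supplies $g\in G$ with $g(t_0)<v_{\min}$ and $g([t,M])\subseteq(s-\varepsilon,s)$. Then $v\gg gu$, and so

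$$E(v)\ge E(gu)=g(E(u))\ge g(t)>s-\varepsilon. \tag{6}$$

Letting $\varepsilon\to0$ gives $E(v)\ge s$.

(iii) The form of $H$ follows from $H\subseteq C$. The stated closure properties of $\Lambda$ hold because $G_1$ contains the integer translations and commutes with them. The rest of the proof has two parts.

*Part I.* We prove (4). The map $\phi\mapsto(\phi_i-\phi_1)_i$ is a homomorphism from $\Gamma$ to $\mathbb Z^n$ whose kernel is the diagonal copy of $D$. Thus $D$ is normal in $G$. It is uncountable, because transitivity makes $\Gamma$ uncountable. Since $G$ is not cardinal, Lemma 2 shows that $D$ does not act freely. By Lemma 3, some open interval is $D$-compressible. By Lemma 4(b), $G$ can map any closed interval of length less than 1 into it. All such closed intervals are therefore $D$-compressible.

Suppose that $E(u)\ge t$ and $\lfloor v-s\mathbf 1\rfloor\ge k$, where $k=\lfloor u-t\mathbf 1\rfloor$. The numbers $t$ and $u_i-k_i$ lie in a closed interval of length less than 1. Choose $g\in D$ mapping it into $(s-\varepsilon,s)$. Then

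$$g(u_i)=g(u_i-k_i)+k_i<s+k_i\le v_i,\qquad\text{all } i.$$

So (6) applies, and $E(v)\ge s$. Using this implication with $(v,s)=(k,0)$, and then with the two pairs interchanged, proves (4). It also shows that $U$ is closed upward.

*Part II.* We prove (5). For integer $k$ we have $\lfloor k-t\mathbf 1\rfloor=k-\lceil t\rceil\mathbf 1$, so (4) makes $E(k)$ an integer. By (3) and (4), $E(gu)=g(E(u))$ for every $g\in G_1$, including every translation.

Take $k\in\Lambda$ and $\phi=(g+k_i)_i\in\Gamma$, so that $E(\phi v)=g(E(v+k))$ for all $v$. Put $t=E(u)$. Applying $\phi$ to $(t+\varepsilon)\mathbf 1\succ u\succ(t-\varepsilon)\mathbf 1$ gives

$$t+\varepsilon+E(k)\ \ge\ E(u+k)\ \ge\ t-\varepsilon+E(k).$$

Letting $\varepsilon\to0$ completes the proof. ∎

### 4.4 Proof of the Classification

*Proof of Theorem 1.* Clearly (b) implies (a). Also (c) implies (b), using the utilitarian ordering for $\Delta=0$, lexicographic maximin for $\Delta=\infty$, and Lemma 1(c) otherwise. The rest of the proof has three parts.

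*Part I.* We show that (a) forces $H$ to act freely. If it does not, Lemma 3 gives an $a\in H$ that maps some interval $[x,y]$ into its interior, so that $a(x)>x$ and $a(y)<y$. Take $b$ as in Lemma 5. By anonymity, applying $a$ to any one person and $b$ to any other leaves society indifferent.

Suppose $b(z)>z$ for some $z$. Applying this operation to the pairs $(1,2),\dots,(1,n)$ gives

$$(x,z,\dots,z)\sim(a^{n-1}(x),b(z),\dots,b(z)),$$

which violates the Pareto condition. If $b(z)<z$ for some $z$, the same argument applies with $y$ in place of $x$. If $b$ is the identity, we apply $a$ to each person in turn and get $x\mathbf 1\sim a(x)\mathbf 1$, again a contradiction.

*Part II.* We deduce (c). Cases (i) and (ii) of Lemma 6 give it directly. In case (iii), take $k\in\Lambda$. Its $n!$ permutations belong to $\Lambda$ and sum to $n!\,\bar k\mathbf 1$. By (5) and anonymity, $n!\,E(k)=n!\,\bar k$, and so

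$$\bar k=E(k)\in\mathbb Z,\qquad\text{all }k\in\Lambda. \tag{7}$$

Every $\phi\in\Gamma$ has components $g+k_i$ with $g\in G_1$ and $k\in\Lambda$. Writing them as $(g+\bar k)+(k_i-\bar k)$ shows that $\phi\in\Gamma_1$.

*Part III.* Suppose $G$ contains all translations and a change of scale $h$ puts $\Gamma$ inside $\Gamma_\Delta$. If $\Delta=\infty$, the inclusion holds on every scale. If $\Delta=0$, then $h$ conjugates nontrivial translations to affine maps without fixed points. So $h(x+b)-h(x)$ is independent of $x$, which makes $h$ affine and gives $\Gamma\subseteq\Gamma_0$. Otherwise the map $h^{-1}(h(x)+\Delta)$ commutes with all translations. It is then a translation by some $\Delta'>0$, and $\Gamma\subseteq\Gamma_{\Delta'}$.

For maximality it now suffices to show that $\Gamma_\Delta\subseteq\Gamma_{\Delta'}$ implies $\Delta=\Delta'$. Only $\Gamma_\infty$ has all components equal, and only $\Gamma_0$ has all components affine. Both contain the common rescaling $x\mapsto2x$, which the other bases do not. This leaves finite positive $\Delta,\Delta'$. Then $x\mapsto x+\Delta'$ commutes with $G_\Delta$, so $\Delta'=j\Delta$ for a positive integer $j$. In a member $(g+k_i\Delta')_i$ of $\Gamma_{\Delta'}$, the map $g$ is the average of the components. Applying this to $(x+\Delta,x-\Delta,x,\dots,x)$ gives $jk_1=1$, and so $j=1$. ∎

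*Proof of Theorem 3.* Take $\Delta=\infty$ in case (a) of Lemma 4. In case (b), use the scale given there and take $\Delta=1$. By Part I above, Lemma 6 applies.

Let $u$ have spread less than Δ, and let $u_{(1)}\le t\le u_{(n)}$. By Lemma 6(ii) or (4), together with anonymity, whether $E(u)\ge t$ depends only on the number of entries below $t$. The inequality holds when this number is zero, and it is preserved when the number falls. So for some fixed $r\in\{1,\dots,n\}$, it holds exactly when at most $r-1$ entries are below $t$. This means $E(u)=u_{(r)}$. When $\Delta=1$, (4) shows that $E$ is nondecreasing and commutes with common translations. It is therefore continuous, and the equality extends to spread 1.

If $r\ge2$, the profile $(0,\varepsilon,\dots,\varepsilon)$ has $E(u)=\varepsilon>\bar u$ for small $\varepsilon>0$, contrary to inequality aversion. This proves (a). Part (b) restates (4), since $U$ is closed upward.

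In (c), $H$ is nontrivial, so we are in Lemma 6(iii) with $m\ge1$. By Lemma 5, every $m$-transfer leaves society indifferent. Hence $u$ is indifferent to a profile with the same average and spread at most $m$. All entries of that profile, and therefore $E(u)$, lie within $\frac{n-1}{n}m$ of $\bar u$. ∎

*Proof of Theorem 2.* If $\Delta=0$, Lemma 5 shows that all transfers leave society indifferent, so $E(u)=\bar u$. If $\Delta=\infty$, Theorem 3(a) gives $E(u)=u_{\min}$.

Otherwise choose units with $\Delta=1$. Then $C$ already consists of the integer translations, and $\Lambda$ contains every integer vector with sum zero. By (5) and (7), 1-transfers do not change $E$. Theorem 3(a) and Lemma 1(a) now give $E(u)=E(\hat u)=\hat u_{\min}=W_1(u)$. ∎

Homogeneity cannot simply be omitted from Theorem 1. Rank profiles by their geometric mean when all utilities are positive and by their minimum otherwise. This ordering is anonymous and Paretian. It is invariant when each person's positive utilities are multiplied by a separate positive constant and negative utilities are left alone. The resulting $H$ does not act freely, so no change of scale puts this basis inside any $\Gamma_\Delta$.

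### 4.5 Relation to the Hooker–Williams Function

A function $V$ satisfies the *Pigou–Dalton principle* if $V(v)\ge V(u)$ whenever $v$ is a convex combination of permutations of $u$.

**Theorem 4** *For $0<\Delta<\infty$, the largest function $V\le W_\Delta$ satisfying the Pigou–Dalton principle is*

$$V_\Delta(u)=\max\Big\{u_{\min},\ \bar u-\frac{n-1}{n}\Delta\Big\}.$$

*Proof.* The function $V_\Delta$ satisfies the principle, and $V_\Delta\le W_\Delta$ by (2). Given $u$, let $a=V_\Delta(u)$, and let $v=(a,b,\dots,b)$ have the same total as $u$. Since $u_{\min}\le a\le\bar u$, we can obtain $v$ by averaging the $n-1$ largest entries of $u$ and then mixing with $\bar u\mathbf 1$. So $v$ is a convex combination of permutations of $u$. Its spread is $n(\bar u-a)/(n-1)\le\Delta$. Any admissible $V$ therefore has $V(u)\le V(v)\le W_\Delta(v)=a$. ∎

For $n=2$ this recovers the Hooker–Williams function, as claimed in Section 3. For larger $n$ their function, normalised as $\frac1n\sum_i\max\{u_i-\Delta,u_{\min}\}$, differs from both $V_\Delta$ and $W_\Delta$. However, it also satisfies the bounds (2). All three functions coincide when the spread is at most Δ, and they never differ by more than $\frac{n-1}{n}\Delta$.

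## 5 Dropping Anonymity

Arrow's theorem requires only that there be no dictator. This weaker condition admits one further family of bases, which again have a threshold. For an integer $m\ge2$, let

$$\Gamma^{(m)}=\{(g+mk_1,\dots,g+mk_n)\mid g\in G_1,\ k\in\mathbb Z^n\}.$$

**Theorem 5** *Let $n\ge3$ and let $\Gamma$ be a homogeneous basis. There is a Paretian $\Gamma$-invariant ordering without a dictator if and only if, after a change of scale, $\Gamma$ is contained in some $\Gamma_\Delta$ with $\Delta\in[0,\infty]$ or in some $\Gamma^{(m)}$ with $m\ge2$.*

*Proof.* An anonymous ordering has no dictator, so Theorem 1 gives sufficiency for $\Gamma_\Delta$. For $\Gamma^{(m)}$, rank profiles by

$$F(u)=\max\{t\mid\lfloor u_1-t\rfloor+(m-1)\lfloor u_2-t\rfloor\ge0\}.$$

This ordering is Paretian. It has no dictator, because $F(u)=\min\{u_1,u_2\}$ when $|u_1-u_2|<1$. It is invariant, because (3) gives $F(\phi u)=g(F(u))+k_1+(m-1)k_2$ for $\phi=(g+mk_i)_i$.

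For necessity, fix a Paretian $\Gamma$-invariant ordering without a dictator. Let

$$N=\{c\mid(c,\mathrm{id},\dots,\mathrm{id})\in\Gamma\}.$$

Then $N$ is normal in $G$, and $N^n\subseteq\Gamma$. For $a,a'\in H$, Lemma 5 gives members $(a,b,\mathrm{id},\dots)$ and $(a',\mathrm{id},b',\dots)$ of $\Gamma$, with all remaining components the identity. Their commutator shows that

$$aa'a^{-1}a'^{-1}\in N,\qquad\text{all }a,a'\in H. \tag{8}$$

This is where $n\ge3$ is used. The argument now has three parts.

*Part I.* We show that $N$ acts freely, by a local version of Arrow's argument. Suppose it does not. By Lemma 3, every profile lies in an open box $B$ whose sides are $N$-compressible. Write $u>_Sv$ when $u_i>v_i$ for $i\in S$ and $u_i<v_i$ for $i\notin S$.

Suppose that $u>_Sv$ and $u'>_Sv'$, with all four profiles in $B$, and that $u\succeq v$. Choose $c_i\in N$ so that

$$c_i([v_i,u_i])\subseteq(v_i',u_i')\ \text{ for }i\in S,\qquad c_i^{-1}([u_i',v_i'])\subseteq(u_i,v_i)\ \text{ for }i\notin S.$$

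Then $u'\gg cu\succeq cv\gg v'$, so $u'\succ v'$. Thus either $u\succ v$ for all pairs $u>_Sv$ in $B$, in which case we call $S$ *decisive*, or $v\succ u$ for all such pairs.

The whole population is decisive and the empty set is not. Take a minimal decisive set $S$ and a person $d\in S$. If $|S|\ge2$, choose profiles in $B$ with

$$u_d>v_d>w_d,\qquad w_i>u_i>v_i\ \ (i\in S\setminus\{d\}),\qquad v_i>w_i>u_i\ \ (i\notin S).$$

Since $S$ is decisive while $S\setminus\{d\}$ and $\{d\}$ are not, we get the cycle $u\succ v\succ w\succ u$. Hence $S=\{d\}$. For any $u,v\in B$ with $u_d>v_d$, there is a $u'\in B$ with $u\gg u'>_{\{d\}}v$. So $d$ is a dictator on $B$.

Overlapping open boxes have the same dictator, so by connectedness $d$ is the same for all boxes. Given any $u,v$ with $u_d>v_d$, divide the segment from $v$ to $u$ into finitely many pieces, each lying in one box. Transitivity gives $u\succ v$. Thus $d$ is a dictator, a contradiction.

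*Part II.* We show that $H$ acts freely. Lemma 2, applied to $N$, leaves two cases.

Suppose first that $N$ is a cyclic subgroup of $C$, and that some $c\in H$ other than the identity has a fixed point. We claim that $c$ commutes with $H$. This is immediate from (8) if $N$ is trivial. Otherwise change scale so that $N$ consists of the integer translations. For $a\in H$, (8) gives $aca^{-1}=c+j$ for an integer $j$. Since $c$ commutes with $x\mapsto x+1$ and has a fixed point, $|c(x)-x|<1$ for all $x$. But $aca^{-1}$ also has a fixed point, so $j=0$, proving the claim. The fixed set of $c$ is therefore nonempty, closed and $H$-invariant. By Lemma 3 it is all of $\mathbb R$, a contradiction.

Suppose next that $N$ consists of the translations by a dense subgroup $A$ of $\mathbb R$ and that $G$ is affine. Let $u,v\in A^n$ and $s,t\in A$, with $s<E(u)$ and $t<E(v)$. Invariance gives

$$u+v\succ s\mathbf 1+v\succ(s+t)\mathbf 1.$$

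This and the opposite comparison show that $E$ is additive on $A^n$. Since $|E(u)|\le\max_i|u_i|$, it coincides there with a linear function $\sum_ip_iu_i$. The Pareto condition extends the equality to $\mathbb R^n$, and $p\ge0$ with $\sum_ip_i=1$.

As there is no dictator, two weights are positive, say $p_1$ and $p_2$. If $\phi\in\Gamma$ has slopes $a_i$, invariance shows that $\sum_ip_iw_i>0$ implies $\sum_ip_ia_iw_i\ge0$. So $(p_ia_i)_i$ is a multiple of $p$, and $a_1=a_2$. By the symmetry of $\Gamma$, all slopes of $\phi$ are equal. Thus $H$ consists of translations.

*Part III.* We can now apply Lemma 6. The required inclusion is immediate in cases (i) and (ii), and in case (iii) when $m=0$ or $m\ge2$. So suppose $m=1$.

By Lemma 5, $\Lambda$ contains $e_i-e_j$ for all unit vectors $e_i,e_j$. It also contains $\mathbf 1$, and hence each $ne_i$. Put $p_i=E(ne_i)/n\ge0$. By (5), $E(k)=\sum_ip_ik_i$ on $\Lambda$. It follows that $\sum_ip_i=1$ and that every $p_i-p_j$ is an integer. So either all $p_i$ equal $1/n$, or $p=e_d$ for some $d$.

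In the second case, $E(u+ne_i)=E(u)$ for all $u$ and all $i\ne d$. Since $E$ is nondecreasing by (4), it depends only on $u_d$. Then $E(u)=u_d$ and $d$ is a dictator, which is excluded. In the first case (7) holds, and $\Gamma\subseteq\Gamma_1$ as before. ∎

## 6 Application to Health Care

Resources are usually allocated to groups of recipients. Suppose there are $\ell$ groups, where group $i$ has $n_i$ members with utility $u_i$ each, and $\sum_in_i=n$. For $0<\Delta<\infty$ we maximise $z$ subject to

$$
\begin{aligned}
&z+\Delta k_i\le u_i,\quad\text{all }i\\
&\textstyle\sum_in_ik_i\ge0\\
&u_i\ge0,\ \ k_i\in\mathbb Z,\quad\text{all }i
\end{aligned} \tag{9}
$$

and any resource constraints. The model uses one general integer variable per group and needs no big-$M$ bound on utility differences.

**Theorem 6** *Model (9) is a correct formulation of the set $\{(u,z)\mid u\ge0,\ z\le W_\Delta(u)\}$. Before resource constraints are added, it is sharp: its continuous relaxation projects onto the convex hull of this set.*

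*Proof.* Given $(u,z)$, the largest admissible integers are $k_i=\lfloor(u_i-z)/\Delta\rfloor$. This proves correctness.

The continuous relaxation projects onto the set where $u\ge0$ and $nz\le\sum_in_iu_i$. If every $u_i$ is a nonnegative multiple of $n\Delta$, then $z=\sum_in_iu_i/n$ and $k_i=(u_i-z)/\Delta$ give an integer solution. These vectors $u$ have the nonnegative orthant as their convex hull, and $z$ can always be lowered. The projection therefore lies in the convex hull of the set. The reverse inclusion follows from correctness. ∎

In the health care model of Hooker and Williams, $u_i=\alpha_i+q_iy_i$. Here $y_i\in\{0,1\}$ indicates whether group $i$ is treated, and the budget constraint is $\sum_in_ic_iy_i\le B$. With objective $W_\Delta$, this problem reduces to at most $2\ell$ ordinary knapsack problems.

For each $\theta$ among the numbers $\alpha_i$ and $\alpha_i+q_i$, let $S_\theta$ be the maximum, subject to the budget, of

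$$\sum_in_i\lfloor(\alpha_i+q_iy_i-\theta)/\Delta\rfloor.$$

This expression is affine in the binary variables. By (1), the welfare level $\theta+j\Delta$, for integer $j$, can be reached exactly when $S_\theta\ge nj$. By Lemma 1(a), the optimal value has this form for some $\theta$. It therefore equals

$$\max_\theta\{\theta+\Delta\lfloor S_\theta/n\rfloor\}.$$

Thus an optimal policy maximises total health gain, counted in whole grades of width Δ, for a suitable placement of the grade boundaries.

## 7 Conclusions

We classified the symmetric homogeneous informational bases that permit an anonymous Paretian ordering and, for three or more persons, those that avoid dictatorship. In the anonymous case there are three maximal bases. Under inequality aversion they yield utilitarianism, maximin, and a threshold rule that joins the two. This gives a principled reason for a one-parameter threshold compromise. It also identifies the parameter as the smallest utility difference that the permitted information can recognise.

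The results do not say which basis a particular society should adopt, and so they do not supply a numerical Δ for a particular application. They recover the Hooker–Williams function exactly only for two persons, and then only after imposing the Pigou–Dalton principle. Two questions remain open:

(i) Which bases are possible when some utility levels, such as a poverty line, are distinguished?

(ii) Where is the boundary of Arrow's theorem when some pairs of persons are more comparable than others?

## Appendix

We use two published results.

*Hölder's theorem* (see Ghys, 2001, Theorem 6.10). If a group $K$ of rescalings acts freely, there is an injective homomorphism $\rho:K\to(\mathbb R,+)$ such that $\rho(k)>0$ exactly when $k(x)>x$ for all $x$.

*The Alper–Narens theorem* (Narens, 1981; Alper, 1987), in the following special case. If $G$ is a transitive group of rescalings in which only the identity has two or more fixed points, then a change of scale makes every member of $G$ affine.

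We also use the elementary fact that a rescaling $\sigma$ with $\sigma(x)>x$ for all $x$ becomes $x\mapsto x+1$ after a change of scale.

*Proof of Lemma 2.* By Hölder's theorem, $K$ is abelian and $\rho(K)$ is cyclic or dense. If $K$ is infinite cyclic, it has a unique generator that moves points upward. Conjugation by $G$ preserves this generator, so $K\subseteq C$.

Suppose $\rho(K)$ is dense, and put $h(x)=\sup\{\rho(k)\mid k(0)\le x\}$. This is finite because $K$-orbits are unbounded in both directions. The function $h$ is nondecreasing and satisfies $h(k(x))=h(x)+\rho(k)$. Its image is dense, so it is continuous and onto.

For $x<y$, we have $h(x)=h(y)$ exactly when $k(x)>y$ for all $k\in K$ with $\rho(k)>0$. This condition is preserved by $G$. The endpoints of the nondegenerate level intervals of $h$ therefore form a countable $G$-invariant set, which must be empty by transitivity. Hence $h$ is a rescaling, and it turns $K$ into the translations by $A=\rho(K)$.

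On the new scale, each $g\in G$ satisfies $g(x+a)=g(x)+\lambda(a)$ for $a\in A$, where $\lambda$ is increasing and additive. So $\lambda$ is linear, and $g$ is affine by continuity. ∎

*Proof of Lemma 3.* Take $c\in K$, not the identity, with a fixed point. Some component of $\{x\mid c(x)\ne x\}$ has a finite endpoint $p$. By reflection we may suppose it is a left endpoint. Replacing $c$ by its inverse if necessary, the iterates $c^j$ converge uniformly to $p$ on an interval $[p,p+\varepsilon_0]$. By conjugation, every $a\in\mathbb R$ has a $c_a\in K$ whose iterates converge to $a$ on some interval $[a,a+\varepsilon_a]$.

By Baire's theorem, for some $\varepsilon>0$ the set $\{a\mid\varepsilon_a\ge\varepsilon\}$ is dense in an open interval $I$ of length less than $\varepsilon$. For $x\in I$, the orbit closure $\overline{Kx}$ then contains all points of $I$ below $x$. Its interior is thus nonempty and $K$-invariant. The interior meets $Kx$, and so it contains $x$.

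Since $G$ is transitive and permutes the $K$-orbits, $\overline{Ky}$ is a neighbourhood of $y$ for every $y$. If $y\in\overline{Kx}$, then $\overline{Ky}\subseteq\overline{Kx}$. Every orbit closure is therefore open as well as closed, and equals $\mathbb R$.

Given a nonempty open interval $J$, choose $k\in K$ with $k(p)\in J$. Then $kc^j$ maps $[p,p+\varepsilon_0]$ into $J$ for large $j$. So this interval is $K$-compressible, and its images under $G$ supply the required neighbourhoods. ∎

*Proof of Lemma 4.* The fixed set of a member of $C$ is $G$-invariant, so $C$ acts freely. Since $G$ is not cardinal, Lemma 2 shows that $C$ is trivial or infinite cyclic. The proof has three parts.

*Part I.* Suppose $F:\mathbb R\to\mathbb R$ commutes with $G$, has a point of continuity, and satisfies $F(x)\ge x$ for all $x$. We show that $F\in C$.

By transitivity, $F$ is continuous everywhere and onto. Its local extreme values form a countable set, because each is the maximum or minimum of $F$ on an interval with rational endpoints. This set is $G$-invariant and hence empty. A continuous function with no local extremum is strictly monotone. Since $F(x)\ge x$, it is increasing, as required.

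*Part II.* Suppose $C$ is infinite cyclic, and choose any scale on which it consists of the integer translations. For $x<y<x+1$, define

$$F(a)=\inf\{g(y)\mid g\in G,\ g(x)\ge a\}.$$

This function commutes with $G$ and satisfies $F(a)\ge a$. It is nondecreasing and so has a point of continuity. By Part I it is translation by a nonnegative integer. Since $F(x)\le y<x+1$, it is the identity. So for every $a$ and every $\varepsilon>0$, some $g\in G$ maps $[x,y]$ into $[a,a+\varepsilon)$. This proves (b).

*Part III.* Suppose $C$ is trivial. For $p<q$, define

$$F(a)=\inf_{\varepsilon>0}\ \sup\{g(q)\mid g\in G,\ |g(p)-a|<\varepsilon\}\in[a,\infty].$$

This function is upper semicontinuous and commutes with $G$. If it is finite at one point, it is finite everywhere and so has a point of continuity. Part I would then make it the identity, which contradicts $F(p)\ge q$. Hence $F\equiv\infty$. Applying the same argument to the reflected group, we conclude that for all $p<q$, all real $M,L$, and all nonempty open intervals $I,J$, there are $f,h\in G$ with

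$$f(p)\in I,\quad f(q)>M,\qquad h(p)<L,\quad h(q)\in J. \tag{10}$$

We next find a member of $G$ whose fixed set is nonempty and not an interval. By the Alper–Narens theorem, some $c\in G$ other than the identity has two fixed points. Suppose its fixed set is an interval. By reflection and inversion, we may assume that this interval has a finite right endpoint $b$ and that $c(x)>x$ for $x>b$. Take a fixed point $b'<b$ of $c$. By transitivity, some conjugate $c'$ of $c$ fixes $b'$ and has $c'(x)>x$ for $x>b'$. For large $j$, the map $c^{-j}c'$ fixes $b'$, moves $b$ upward, and moves $b+1$ downward. It thus has fixed points on both sides of $b$ but does not fix $b$.

We therefore have $c\in G$ and fixed points $p<q$ of $c$ with, after inversion if necessary, $c(x)>x$ on $(p,q)$. Given the data in (a), choose $f,h$ as in (10) with $I=(t_0,t)$, and let $g=hc^jf^{-1}$. Since $f^{-1}(t_0)<p$, we have $g(t_0)<h(p)<L$. The set $f^{-1}([t,M])$ is a compact subset of $(p,q)$, on which $c^j$ converges uniformly to $q$. Hence $g([t,M])\subseteq J$ for large $j$. This proves (a). ∎
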